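\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{xcolor}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtcolorbox{keybox}[1]{colframe=blue!35!black,colback=white,title={#1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ceff}{c_{\rm eff}}
\newcommand{\cL}{\mathcal{L}}

\title{One-third Time Scaling from a Two-level Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a softmax model learns a peaked distribution by gradient flow, its loss
decays as the $-1/3$ power of training time. \citet{liu2026} derived this law
for a student aligned with its teacher, using a low-temperature expansion of
the free energy. We give a short proof that needs no expansion. Keeping two
terms of the softmax denominator bounds the mean energy from both sides in
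terms of one explicit function of the energy gaps. The law then follows by a
change of variable and integration. The proof works under the original
hypotheses, ties included, and gives the exact prefactor for Gaussian
teachers. As a supplement, we combine the same inequality with convexity to
obtain the exponent without assuming alignment.
\end{abstract}

\section{Introduction}

The loss of a language model falls slowly and predictably as training is
extended \citep{kaplan2020,hoffmann2022}. \citet{liu2026} traced such a power
law to the softmax itself. In their main theoretical result (their Result~2),
a student learning a much colder teacher increases its inverse temperature
like $\tau^{1/3}$ in training time $\tau$, while its loss falls like
$\tau^{-1/3}$.

Their derivation approximates the free energy and then differentiates the
approximation. Later treatments approximate the softmax by a two-class softmax
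\citep{kuhn2026,liu2026attention}. To turn either route into a proof, one must
control what was discarded, in both the loss and its gradient. This suggests a
question.

\begin{keybox}{Q: Is an approximation needed at all?}
Can the $1/3$ law, with its prefactor, be read off from an inequality that
holds for every input and every temperature?
\end{keybox}

It can. A softmax denominator is at least the sum of any two of its terms.
This one fact gives both an upper and a lower bound on the mean energy, and in
the Gaussian model the averaged bounds agree to leading order. The mean energy
determines the gradient, so the loss and the training time follow by
integration.

Section~\ref{sec:toy} sets out the model and its hypotheses.
Section~\ref{sec:analysis} contains the whole proof, in about a page.
Section~\ref{sec:related} compares it with earlier arguments, and
Section~\ref{sec:discuss} describes its scope. The appendix checks the
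hypotheses for Gaussian teachers and proves the supplementary statements.

\begin{keybox}{Contributions}
$\bullet$ A two-line inequality replaces the low-temperature expansion.

$\bullet$ It proves the $1/3$ law for aligned students, with the prefactor
given by the gap density at zero when three-way near-ties are negligible.

$\bullet$ Together with convexity, it also gives the exponent for the
unrestricted gradient flow.
\end{keybox}

\section{Toy Model}\label{sec:toy}

We use the model of \citet{liu2026}. There are $n\ge2$ classes, the input
$x\in\mathbb{R}^m$ is standard normal, and $T=\hat W/\sqrt m$, where
$\hat W\in\mathbb{R}^{n\times m}$ has independent standard normal entries. The
teacher outputs $p=\mathrm{Softmax}(\beta^*Tx)$ and the student outputs
$q=\mathrm{Softmax}(Wx)$. The weights follow the gradient flow
\begin{equation}\label{eq:fullflow}
\frac{\dd W}{\dd\tau}=-\ceff\nabla\cL(W),\qquad
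\cL(W)=\Big\langle\sum_i p_i\ln\frac{p_i}{q_i}\Big\rangle_x ,
\end{equation}
with a constant $\ceff>0$.

An \emph{aligned} student has $W=\beta T$. Write $L(\beta)=\av{\cL(\beta T)}$,
where $\av{\cdot}$ averages over all randomness. Take the inner product of
\eqref{eq:fullflow} with $T$ and average, using $\av{\|T\|^2}=n$ for the
Frobenius norm. This gives the equation that defines the aligned model:
\begin{equation}\label{eq:flow}
\frac{\dd\beta}{\dd\tau}=-\kappa L'(\beta),\qquad \kappa=\frac{\ceff}{n},
\qquad \beta(0)=\beta_0\ge0 .
\end{equation}

The loss $L$ depends on the data only through the \emph{energies}
$\epsilon=-Tx$. From now on $\epsilon$ may be any integrable random vector in
$\mathbb{R}^n$. Sort its entries and subtract the smallest to obtain the
\emph{gaps} $0=\Delta_1\le\Delta_2\le\dots\le\Delta_n$. In this order,
\[
q_i(\beta)=\frac{e^{-\beta\Delta_i}}{Z(\beta)},\qquad
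Z(\beta)=\sum_j e^{-\beta\Delta_j},\qquad p=q(\beta^*).
\]
The gap condition below is the one in Appendix~A.3 of \citet{liu2026}.

\begin{keybox}{Key concepts}
$\bullet$ \textbf{Gap condition.} For some $s_0>0$, each $\Delta_i$ with
$i\ge2$ has a density $\rho_i$ on $(0,s_0]$ that extends continuously to $0$,
and $\rho_2(0)>0$. Atoms at zero (exact ties) are allowed.

$\bullet$ \textbf{Intermediate regime.} This is the limit $\beta\to\infty$,
$\beta/\beta^*\to0$, with $\kappa$, $\beta_0$ and the law of $\epsilon$ fixed.

$\bullet$ \textbf{Mean excess energy.} This is
$g(\beta)=\av{\sum_i q_i(\beta)\Delta_i}$.
\end{keybox}

\section{Toy Model Analysis}\label{sec:analysis}

For one input, the loss is $\beta\sum_ip_i\Delta_i+\ln Z(\beta)$ plus a term
independent of $\beta$. Its derivative is $\sum_i(p_i-q_i)\Delta_i$, which is
bounded in absolute value by the integrable variable $\Delta_n$. Hence $g$ is
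continuous on $[0,\infty)$, and
\begin{equation}\label{eq:grad}
-L'(\beta)=g(\beta)-g(\beta^*),\qquad L(\beta^*)=0 .
\end{equation}
It remains to bound $g$ and integrate.

\paragraph{Keep two terms.}
Put $z_i=\beta\Delta_i$. For every $i\ge2$ we have $Z\ge1+e^{-z_i}$. This gives
\[
q_i=\frac{e^{-z_i}}{Z}\le\frac1{1+e^{z_i}},\qquad\qquad
1-q_1=1-\frac1Z\ge\frac1{1+e^{z_2}} .
\]
Since $z_2(1-q_1)\le\sum_iq_iz_i=\sum_{i\ge2}q_iz_i$, we have proved:

\begin{keybox}{Result 1: The two-level inequality}
Let $f(z)=z/(1+e^z)$. For every energy vector and every $\beta\ge0$,
\begin{equation}\label{eq:two}
f(\beta\Delta_2)\;\le\;\beta\sum_iq_i\Delta_i\;\le\;\sum_{i\ge2}f(\beta\Delta_i).
\end{equation}
\end{keybox}

\paragraph{Rescale.}
We have $f(0)=0$ and $0\le f(z)\le e^{-z/2}$. So exact ties contribute nothing
to $\av{f(\beta\Delta_i)}$, and gaps above $s_0$ contribute at most
$e^{-\beta s_0/2}$. By dominated convergence, as $\beta\to\infty$,
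\[
\beta\av{f(\beta\Delta_i)}
=\int_0^{\beta s_0}f(z)\,\rho_i(z/\beta)\,\dd z+o(1)
\;\longrightarrow\;\rho_i(0)\int_0^\infty\frac{z\,\dd z}{1+e^z}
=\frac{\pi^2}{12}\rho_i(0).
\]
Let $c_-$ and $c_+$ be the lower and upper limits of $\beta^2g(\beta)$.
Multiplying \eqref{eq:two} by $\beta$ and averaging gives
\begin{equation}\label{eq:c}
0<\frac{\pi^2}{12}\rho_2(0)\;\le\;c_-\;\le\;c_+\;\le\;
\frac{\pi^2}{12}\sum_{i\ge2}\rho_i(0).
\end{equation}

\paragraph{Integrate.}
Fix $0<\delta<c_-/2$, and choose $B>\beta_0$ so that
$c_--\delta\le b^2g(b)\le c_++\delta$ for all $b\ge B$. In the intermediate
regime $\beta^2g(\beta^*)=O(\beta^2/\beta^{*2})\to0$. By \eqref{eq:grad},
eventually
\begin{equation}\label{eq:slope}
c_--2\delta\;\le\;-b^2L'(b)\;\le\;c_++\delta\qquad\text{for }B\le b\le\beta .
\end{equation}
Also by \eqref{eq:grad},
\begin{equation}\label{eq:loss}
L(\beta)=\int_\beta^{\beta^*}g(b)\,\dd b-(\beta^*-\beta)\,g(\beta^*).
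\end{equation}
The integral lies between $(c_--\delta)(1/\beta-1/\beta^*)$ and
$(c_++\delta)/\beta$. The last term is $O(1/\beta^*)=o(1/\beta)$.

On $[0,B]$ the function $g$ is continuous and positive, and $g(\beta^*)\to0$,
so the student reaches $B$ in bounded time. Separating variables in
\eqref{eq:flow}, it reaches $\beta$ at the time $\tau$ given by
\[
\kappa\tau=O(1)+\int_B^\beta\frac{\dd b}{-L'(b)} .
\]
By \eqref{eq:slope}, this integral lies between
$\frac{\beta^3-B^3}{3(c_++\delta)}$ and $\frac{\beta^3-B^3}{3(c_--2\delta)}$.
Since $\delta$ was arbitrary, the proof of the main theorem is complete.

\begin{keybox}{Result 2: The $1/3$ law for aligned students}
Assume the gap condition. In the intermediate regime, each of
\[
-\beta^2L'(\beta),\qquad \beta L(\beta),\qquad \frac{\beta^3}{3\kappa\tau}
\]
lies in $[c_--o(1),\,c_++o(1)]$, where $c_\pm$ satisfy \eqref{eq:c}. Hence
\[
\beta=\Theta(\tau^{1/3}),\qquad L=\Theta(\tau^{-1/3}).
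\]
If $c_-=c_+=c_2$, then, up to factors $1+o(1)$,
\[
-L'=\frac{c_2}{\beta^2},\qquad \beta=(3\kappa c_2\tau)^{1/3},\qquad
L=\frac{c_2}{\beta}=\Big(\frac{c_2^2}{3\kappa\tau}\Big)^{1/3}.
\]
In particular, this holds with $c_2=\pi^2\rho_2(0)/12$ whenever $\rho_i(0)=0$
for all $i\ge3$.
\end{keybox}

The Gaussian model falls under the last sentence. For independent standard
normal energies, $c_2=\pi^2c_0/12$ with $c_0=-\av{\min_i\epsilon_i}$
(Appendix~\ref{app:gauss}). The expansions of the free and internal energies
in \citet{liu2026} are not needed above, but they follow from \eqref{eq:c}
(Appendix~\ref{app:energy}).

\citet{liu2026} write a single coefficient $c_2$ also when $\rho_3(0)>0$. The
gap condition alone does not guarantee that one exists:
Appendix~\ref{app:osc} gives an example in which $\beta L$ oscillates. The
interval $[c_-,c_+]$ in Result~2 is therefore necessary at this level of
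generality.

If there are no exact ties, the $1/3$ law needs only the hypothesis on
$\rho_2$. Indeed, the right side of \eqref{eq:two} is at most
$(n-1)e^{-\beta\Delta_2/2}$, so the same rescaling gives
$c_+\le2(n-1)\rho_2(0)$, and the integration is unchanged.

Finally, the upper half of \eqref{eq:two} is useful without alignment. By
convexity, the flow \eqref{eq:fullflow} does as well as the aligned student
$\tau^{1/3}T$ up to a constant factor, and its weights have size
$O(\tau^{1/3})$. No student of that size can do much better.
Appendix~\ref{app:general} proves the following supplement, on which Result~2
does not depend.

\begin{keybox}{Result 3: The $1/3$ law without alignment}
Let $x$ be standard normal. Fix any $T$ with distinct rows and any initial
weight $W(0)$. There are $C,\eta>0$, independent of $\beta^*$, such that the
flow \eqref{eq:fullflow} satisfies
\[
C^{-1}\tau^{-1/3}\le\cL(W(\tau))\le C\tau^{-1/3}
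\qquad\text{for }1\le\tau\le\eta\beta^{*3}.
\]
\end{keybox}

\section{Related Works}\label{sec:related}

The model, the law and the role of $\rho_2(0)>0$ are due to \citet{liu2026}.
They express the loss through the free energy, replace $\ln(1+u)$ by $u$,
estimate the resulting averages, and differentiate the expansion. The
linearization preserves the exponent, but its error has the same order as the
main term, because the inputs that matter have $u$ of order one. The
differentiation also needs its own justification. Our proof has neither step.

The closest later arguments reduce the problem to two classes.
\citet[Theorem~1]{liu2026attention} compare the sorted student and teacher
outputs with a two-class distribution and a one-hot target. They obtain the
orders $\beta^{-1}$ and $\beta^{-2}$ for the loss and the gradient, for a broad
class of losses. \citet[Theorem~3]{kuhn2026} expand in layers around the
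pairwise decision boundaries and show that higher-order ties are subleading.
They work with hard labels and orthonormal teachers in the limit of infinite
input dimension, and they include misalignment and gradient noise. With zero
residual variance, their loss prefactor equals our Gaussian $c_2$.
\citet{lee2026} extend the boundary picture to adaptive optimizers.

The substitution $z=\beta\Delta$ and the constant $\pi^2/12$ are thus not new.
They go back at least to the two-level theory of glasses
\citep{anderson1972,phillips1972}, where a nonzero density of small gaps gives
an excess energy quadratic in temperature. Our contribution is to use
\eqref{eq:two} in place of the reduction to two classes. It needs no
decomposition into boundary layers, no remainder estimate for the other
classes, and no separate treatment of ties. One estimate of $g$ serves the
student, the teacher, the gradient and the loss.

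Result~3 relies on two known devices. The first is the standard comparison
inequality for convex flows. \citet{ji2018} applied its discrete form to
logistic regression, and \citet{frei2020} combined such a comparison with a
bound on the mass near the decision boundary. The second is the Gaussian
rotation of Maurey and Pisier \citep{pisier1986}.

\section{Discussion}\label{sec:discuss}

The proof accounts for the exponent directly. A fraction of order $1/\beta$ of
the inputs have a positive gap of order $1/\beta$, and each carries an excess
energy of that size. The force on $\beta$ is therefore of order $\beta^{-2}$,
and $\beta^3$ grows linearly in time.

Our statements concern population gradient flow with a fixed number of
classes. They do not cover gradient noise, adaptive optimizers or weight
decay, and they do not address the empirical findings of \citet{liu2026} on
language models. Result~3 gives the exponent but not the prefactor. It would
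be useful to have an equally short argument for that prefactor.

\appendix
\section{Theoretical Analysis}

\subsection{Gaussian Teachers}\label{app:gauss}

First let the energies be independent standard normals, with density $\varphi$
and distribution function $\Phi$. The joint density of the first and $i$th
order statistics gives
\[
\rho_i(s)=\frac{n!}{(i-2)!\,(n-i)!}\int\varphi(t)\varphi(t+s)
\,[\Phi(t+s)-\Phi(t)]^{i-2}\,[1-\Phi(t+s)]^{n-i}\,\dd t .
\]
This function is bounded and continuous, and it vanishes at $s=0$ when
$i\ge3$. By symmetry and integration by parts,
\[
\rho_2(0)=n(n-1)\int\varphi^2\Phi^{n-2}\,\dd t
=n\int t\,\varphi\,\Phi^{n-1}\,\dd t=\mu_n>0,
\]
where $\mu_n$ is the expected maximum of $n$ independent standard normals.
Here $\mu_n=c_0$, so $c_2=\pi^2c_0/12$.

At finite $m$, the vector $-Tx$ is distributed as a standard normal vector
times an independent factor $R=|x|/\sqrt m$. Its gap densities are
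$\av{R^{-1}\rho_i(s/R)}$. For $m\ge2$ we have $\av{R^{-1}}<\infty$, so these
densities are continuous by dominated convergence. They vanish at zero for
$i\ge3$, and Result~2 holds with $c_2=\pi^2\mu_n\av{R^{-1}}/12$.

\subsection{Free and Internal Energies}\label{app:energy}

Let $c_1$ be the mean logarithm of the number of zero gaps. The function
$\av{\ln Z}$ has derivative $-g$, and it tends to $c_1$ because
$0\le\ln Z\le\ln n$. Thus
\begin{equation}\label{eq:lnZ}
\av{\ln Z(\beta)}=c_1+\int_\beta^\infty g(b)\,\dd b .
\end{equation}
In our notation, the internal and free energies of \citet{liu2026} are
$U=-c_0+g$ and $F=-c_0-\av{\ln Z}/\beta$. When $c_-=c_+=c_2$, it follows that
\[
U=-c_0+c_2\beta^{-2}+o(\beta^{-2}),\qquad
F=-c_0-c_1\beta^{-1}-c_2\beta^{-2}+o(\beta^{-2}).
\]
Equations \eqref{eq:grad} and \eqref{eq:loss} also give, uniformly in
$\beta^*\ge\beta$,
\[
-L'=c_2(\beta^{-2}-\beta^{*-2})+o(\beta^{-2}),\qquad
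L=\frac{c_2}{\beta}\Big(1-\frac{\beta}{\beta^*}\Big)^2+o(\beta^{-1}).
\]
These are their formulas with the finite-$\beta^*$ terms retained.

\subsection{An Oscillating Coefficient}\label{app:osc}

Let $w(s)=\sin^2(\ln\ln(e+1/s))$. As $\beta\to\infty$, the values $w(1/\beta)$
have both $0$ and $1$ as limit points, and $w(z/\beta)-w(1/\beta)\to0$ for each
$z>0$. Take $\epsilon=(0,S,S')$ with $S$ uniform on $(0,1)$. Given $S$, let
$S'$ equal $2S$, $S$ or $2$ with respective probabilities $w(S)$,
$\frac{1-w(S)}2$ and $\frac{1-w(S)}2$. On $(0,1)$,
\[
\rho_2(s)=1,\qquad
\rho_3(s)=\tfrac12w(s/2)+\tfrac12\big(1-w(s)\big)\to\tfrac12\quad(s\to0),
\]
so the gap condition holds.

Set $J(u)=\int_0^\infty\ln(1+e^{-z}+e^{-z/u})\,\dd z$, omitting the last
exponential when $u=0$. Substituting $z=\beta S$ and using dominated
convergence,
\[
\beta\av{\ln Z(\beta)}=w(1/\beta)\,J(\tfrac12)
+\big(1-w(1/\beta)\big)\frac{J(0)+J(1)}2+o(1).
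\]
The substitution $z=uy$ shows that
\[
\frac{J(u)-J(0)}u=\int_0^\infty\ln\Big(1+\frac{e^{-y}}{1+e^{-uy}}\Big)\dd y ,
\]
which is strictly increasing in $u>0$. Hence
$J(\frac12)<\frac12(J(0)+J(1))$, and $\beta\av{\ln Z}$ has no limit. Here
$c_1=0$, so \eqref{eq:loss} and \eqref{eq:lnZ} give
$\beta L=\beta\av{\ln Z}+O(\beta/\beta^*)$. Thus $\beta L$ has no limit in the
intermediate regime.

\subsection{General Students}\label{app:general}

We prove Result~3. Now $T$ is fixed, and averages are over the input only. The
loss $\cL$ is convex with Lipschitz gradient, so the flow exists for all time
and its loss is non-increasing. All constants are independent of $\beta^*$ and
$\tau$.

\paragraph{Aligned students have small loss.}
The gaps $\Delta_2,\dots,\Delta_n$ occur among the variables
$|(T_j-T_k)\cdot x|$ with $j<k$, each of which has a bounded density. The
upper half of \eqref{eq:two} therefore gives $g(b)\le A/b^2$ for all $b>0$,
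with a constant $A$. Exact ties have probability zero, so $c_1=0$. By
\eqref{eq:loss} and \eqref{eq:lnZ},
\begin{equation}\label{eq:upper}
\cL(\beta T)\le\frac A\beta\quad(0<\beta\le\beta^*),\qquad
H:=\av{\ln Z(\beta^*)}+\beta^*g(\beta^*)\le\frac{2A}{\beta^*},
\end{equation}
where $H$ is the mean entropy of the teacher.

\paragraph{Small weights cannot have small loss.}
For any $W$, let $\gamma(x)$ be the gap between the two largest entries of
$Wx$. Take an independent copy $x'$ of $x$, and put
$x_\theta=x\cos\theta+x'\sin\theta$ for $0\le\theta\le\pi$.

The function $\theta\mapsto\gamma(x_\theta)$ has a zero. Otherwise the same
class would be the unique maximizer along the whole path, which is impossible
because $x_\pi=-x_0$. This function is Lipschitz with constant
$\Lambda=2\|W\|(|x|+|x'|)$, so it is at most $1$ on an interval of length at
least $1/(1+\Lambda)$. Every $x_\theta$ is standard normal. Fubini's theorem
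and Jensen's inequality give
\[
\pi\Pr(\gamma\le1)\ge\Big\langle\frac1{1+\Lambda}\Big\rangle
\ge\frac1{1+4\sqrt m\,\|W\|}.
\]
The cross-entropy $\cL(W)+H$ is at least $\av{-\ln\max_iq_i}$, which is at
least $\ln(1+e^{-1})\Pr(\gamma\le1)$. So, for a constant $a>0$,
\begin{equation}\label{eq:lower}
\cL(W)\ge\frac a{1+\|W\|}-\frac{2A}{\beta^*}.
\end{equation}

\paragraph{Comparison with the flow.}
Fix $1\le\tau\le\beta^{*3}$ and set $V=\tau^{1/3}T$. By convexity,
\[
\frac{\dd}{\dd s}\|W(s)-V\|^2\le2\ceff\big(\cL(V)-\cL(W(s))\big).
\]
Integrate over $[0,\tau]$, use that the loss is non-increasing, and apply
\eqref{eq:upper}:
\[
\|W(\tau)-V\|^2+2\ceff\tau\,\cL(W(\tau))
\le\|W(0)-V\|^2+2\ceff\tau\,\cL(V)=O(\tau^{2/3}).
\]
Hence $\cL(W(\tau))=O(\tau^{-1/3})$ and $\|W(\tau)\|=O(\tau^{1/3})$. By
\eqref{eq:lower}, $\cL(W(\tau))\ge a'\tau^{-1/3}-2A/\beta^*$ for a constant
$a'>0$. If $\tau\le\eta\beta^{*3}$ with $\eta=\min\{1,(a'/(4A))^3\}$, the right
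side is at least $\frac12a'\tau^{-1/3}$. This proves Result~3.

\end{document}
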